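# Under the OMv Conjecture, Dynamic Huffman Coding with Quasipolynomial Weights Takes $n^{1/2\pm o(1)}$ Time per Operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to keep a binary prefix code exactly optimal while symbols are inserted, deleted, and reweighted by arbitrary amounts. Let $n$ bound the number of symbols and $W$ their total integer weight. Assume the online matrix–vector multiplication (OMv) conjecture, and let $0<\alpha\le 1/2$ and $\varepsilon>0$. We show that no data structure with polynomial preprocessing has amortized update time $O(n^{\alpha-\varepsilon})$ and query time $O(n^{1-\alpha-\varepsilon})$. This holds even if $\log W=O(\log^2 n)$ and a query asks only for the length of one codeword. Conversely, for each $1\le r\le n$ we give a deterministic data structure with worst-case update time $O(r\log^5W)$ and query time $O((n/r)\log^5W)$. Under the conjecture, this settles the update–query trade-off for quasipolynomial weights up to subpolynomial factors. Measured by $W$ alone, the time per operation is $2^{\Omega(\sqrt{\log W})}$ under the conjecture and $2^{O(\sqrt{\log W\log\log W})}$ unconditionally. Both the lower and the upper bounds rest on the submodularity of weighted path-length.

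**Key words.** Huffman coding, adaptive coding, prefix codes, submodular functions, dynamic algorithms, online matrix–vector multiplication, conditional lower bounds

**AMS subject classifications.** 68P05, 68P30, 68Q17, 90C27, 94A45

## 1. Introduction.

Huffman's algorithm [9] finds an optimal prefix code almost as quickly as the weights can be read. Keeping the code optimal while the weights change is much less well understood. The methods of Faller [4], Gallager [5], Knuth [10], and Vitter [19] handle a change of one unit in time proportional to the length of a codeword, which is $O(\log W)$ for total weight $W$. A large change, such as the arrival of a batch of occurrences of one symbol, can rearrange nearly the whole tree. Codes within an additive constant of optimal can be maintained very quickly under unit changes [6]. Our concern is exact optimality under arbitrary changes.

Dynamic coding was the motivation of Parker and Ram [14]. They ordered code trees by imbalance, obtained a lattice, and showed that weighted path-length is submodular on it. They hoped that this discrete convexity would let a coder follow a changing source by moving through the lattice. That raises a basic question: can an optimal code be followed in polylogarithmic time per change, by lattice moves or by any other means?

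The best published bounds are those of Seddighin and Seddighin [17]. For $n$ polynomially bounded weights they obtain amortized time $\tilde O(n^{3/4})$, or $\tilde O(\sqrt n)$ if there are only insertions. For unrestricted weights, with unit-cost arithmetic, they obtain $\tilde O(n^{0.9985})$. We know of no earlier polynomial lower bound.

We show that the answer to the question is no, unless the **OMv conjecture** [8] fails. Under this conjecture some operation needs time $n^{1/2-o(1)}$, already for weights of $O(\log^2n)$ bits. Moreover, update time $n^{\alpha}$ with $\alpha<1/2$ forces query time $n^{1-\alpha-o(1)}$ (Theorem 3.4).

We then match this trade-off, deterministically and in the worst case, up to a factor $O(\log^5W)$ (Theorem 4.5). In particular, time $O(\sqrt n\log^5W)$ per operation suffices. So, under the conjecture, the exponent of the problem is exactly $1/2$ whenever $c_0\log^2n\le\log W\le n^{o(1)}$, where $c_0$ is an absolute constant.

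Finally, the weights in the hard instances are nearly as short as they can be. Time $2^{O(\sqrt{\log W\log\log W})}$ is always achievable (Theorem 5.1), and this is $n^{o(1)}$ when $\log W=o(\log^2n/\log\log n)$.

Submodularity enters through one monotonicity statement, Theorem 2.5. The algorithms use it to justify binary search. The lower bound uses it to build a single source that, under each of about $\sqrt n$ settings of a few control weights, has about $\sqrt n$ optimal codes. The ties can be broken independently for each pair of a setting and a code. The source can therefore store an arbitrary matrix, and finding an optimal code searches one row.

## 2. Prefix Codes, Coins, and Submodularity.

### 2.1. The Dynamic Problem.

By the Kraft inequality, the cost of an optimal binary prefix code for a weight sequence $\mathbf w$ is

$$\mu(\mathbf w)=\min\Big\{\sum_i w_i\ell_i \;:\; \sum_i2^{-\ell_i}\le1,\ \ \ell_i\in\mathbb Z_{\ge0}\Big\}.$$

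**Definition 2.1.** In **dynamic Huffman coding**, bounds $W\ge n\ge2$ are given in advance. The alphabet is a subset of $\{1,\dots,n\}$, with positive integer weights of total at most $W$. An **update** inserts a symbol, deletes one, or changes one weight. A **query** returns $\mu(\mathbf w)$. A **length query** names a symbol and returns the length of its codeword in some optimal code.

We use a random access machine with words of $O(\log W)$ bits. Logarithms have base 2.

### 2.2. Huffman Codes are Cheapest Sets of Coins.

We work with the coin collector's problem of Larmore and Hirschberg [11].

**Definition 2.2.** A **coin** $c$ has an integer **level** $\mathrm{lev}(c)\ge0$, a **width** $s(c)=2^{\mathrm{lev}(c)}$, and an integer **price** $p(c)\ge0$. Width and price extend to sets by addition. We write $C[j,i)$ for the coins of $C$ on levels $j,\dots,i-1$, and put

$$f_C(a)=\min\{p(X): X\subseteq C,\ s(X)=a\}.$$

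The width $a$ is **attainable** if some such $X$ exists. Otherwise $f_C(a)=\infty$. We write $S_d(y)$ for the total price of the $y$ cheapest coins of $C$ on level $d$. It is $\infty$ if $y<0$ or there are fewer than $y$ such coins.

**Theorem 2.3.** *A set of coins with levels at most $d$ and width at least $2^d$ has a subset of width exactly $2^d$.*

*Proof.* Add the coins in order of decreasing width. The running total and $2^d$ are both multiples of the next width, so the total cannot jump over $2^d$. □

**Theorem 2.4** (Larmore and Hirschberg [11]). *Let $L=2\lceil\log W\rceil+1$. Given $n'\ge2$ symbols, let $C$ contain, for each symbol $i$, a coin of price $w_i$ on each of the levels $0,\dots,L-1$. Then*

$$\mu(\mathbf w)=f_C\big((n'-1)2^L\big).$$

*If a cheapest set of this width has $\ell_i$ coins of symbol $i$, then the $\ell_i$ are the lengths of an optimal code.*

*Proof.* In an optimal tree no node outweighs the sibling of its parent, or the two could be swapped. Hence weights at least double with every two steps toward the root, and the depth is at most $L$. Given an optimal tree, take the $\ell_i$ widest coins of each symbol $i$. These have width $2^L-2^{L-\ell_i}$. By the Kraft equality the total width is $(n'-1)2^L$, and the price is $\mu(\mathbf w)$.

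Conversely, any $\ell_i$ coins of symbol $i$ have width at most $2^L-2^{L-\ell_i}$. A set of width $(n'-1)2^L$ therefore satisfies $\sum_i2^{-\ell_i}\le1$, and its price is $\sum_iw_i\ell_i$. □

### 2.3. Submodularity makes Increments Monotone.

Call $\psi:\mathbb Z\to\mathbb R\cup\{\infty\}$ **convex** if $\psi(y+1)+\psi(y'-1)\le\psi(y)+\psi(y')$ whenever $y<y'$. Each $S_d$ is convex. The function $f_C$ usually is not, but it has the following property.

**Theorem 2.5.** *Let all levels in $C$ be less than $i$, let $\sigma=2^i$, and let $\varphi$ be convex. Put*

$$F(a)=\min_{X\subseteq C}\big(p(X)+\varphi(a-s(X))\big).$$

*Then for all integers $a\le a'$,*

$$F(a+\sigma)+F(a')\ \le\ F(a)+F(a'+\sigma).$$

*In particular this holds for $F=f_C$, which arises when $\varphi$ is $0$ at $0$ and $\infty$ elsewhere.*

*Proof.* On integer vectors $\mathbf z=\langle z_{-1}\ z_0\ \cdots\ z_i\rangle$ define

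$$\Phi(\mathbf z)=\varphi(z_{-1}-z_0)+\sum_{d=0}^{i-1}S_d(z_d-2z_{d+1}).$$

Each term has the form $\psi(u-\kappa v)$ with $\psi$ convex and $\kappa>0$. If $u\le u'$ and $v\ge v'$, then $u-\kappa v'$ and $u'-\kappa v$ lie between $u-\kappa v$ and $u'-\kappa v'$, and the two pairs have the same sum. So each term, and hence $\Phi$, is submodular with respect to coordinatewise minimum $\wedge$ and maximum $\vee$.

With $y_d=z_d-2z_{d+1}$ we have $z_0=\sum_d2^dy_d+\sigma z_i$. Thus the minimum of $\Phi$ for fixed $(z_{-1},z_i)$ is $F(z_{-1}-\sigma z_i)$. Choose a minimizer $\mathbf z$ for the pair $(a+\sigma,1)$ and a minimizer $\mathbf z'$ for $(a'+\sigma,0)$. Then

$$F(a+\sigma)+F(a')\le\Phi(\mathbf z\wedge\mathbf z')+\Phi(\mathbf z\vee\mathbf z')\le\Phi(\mathbf z)+\Phi(\mathbf z')=F(a)+F(a'+\sigma).\qquad\square$$

For the coins of a code tree, $z_d$ is a constant minus the number of internal nodes at depth at least $L-d$. A balancing exchange in the sense of [14] therefore raises $\mathbf z$, and $\Phi$ is a version of the submodular function studied there. Related Monge properties appear in [7, 12], and the minimization step is that of Topkis [18]. The case $a'\equiv a\pmod\sigma$ says that $F$ is convex on each residue class, a property called layered convexity in [16]. We will also need the comparison between different residue classes.

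## 3. Dynamic Huffman Coding Simulates Matrix–Vector Multiplication.

In the **OMv problem** we are given a Boolean $m\times m$ matrix $M$ and then $m$ Boolean vectors $\mathbf u$, one at a time. Each Boolean product $M\mathbf u$ must be reported before the next vector arrives. The **OMv conjecture** [8] says that for no $\varepsilon>0$ can this be done in time $O(m^{3-\varepsilon})$ with error probability at most $1/3$. The 3SUM and APSP hypotheses have recently been refuted [2], but to our knowledge only subpolynomial savings are known for OMv [13].

We hide the matrix in small perturbations of a structured instance, as Abboud and Dahlgaard [1] did for planar shortest paths. The difficulty here is that there is no graph to design. The input is just a multiset of numbers.

### 3.1. One Set of Coins with Many Families of Ties.

Fix powers of two $N=2^k\ge2$ and $R\ge4$, and put $T=R-2$. The coins lie in **tiers** $0,\dots,k$. Those of tier $j$ have width $\sigma_j=R^{k-j}$. Let $\tau_j=\sigma_j+\dots+\sigma_k$.

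Regard the pairs $(j,v)$ with $0\le v<2^j$ as the nodes of a complete binary tree, where $(j,v)$ has children $(j+1,2v)$ and $(j+1,2v+1)$. For $1\le t\le T$ put

$$a_j(v,t)=vR\sigma_j+t\tau_j.$$

Tier $k$ consists of the **bottom coins**, numbered $y=1,\dots,RN-1$. Coin $y$ has price $10y$. The other tiers are defined in order of decreasing $j$. Let $f_j$ denote the function of Definition 2.2 for the coins of tiers $j,\dots,k$. For $j<k$, tier $j$ has one coin for each $0\le v<2^j$ and $1\le t\le T$. Its number is $Tv+t$ and its price is

$$q_j(v,t)=f_{j+1}\big(a_{j+1}(2v+1,t)\big)-f_{j+1}\big(a_{j+1}(2v,t)\big).\tag{3.1}$$

**Theorem 3.1.** *The prices (3.1) are well-defined nonnegative integers. For every node $(j,v)$, every leaf $(k,v^*)$ of its subtree, and every $1\le t\le T$, some cheapest set of width $a_j(v,t)$ from tiers $j,\dots,k$ contains exactly $Rv^*+t$ bottom coins.*

*Proof.* By downward induction on $j$. For $j=k$ the width is $Rv+t$, and the claim is clear.

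Let $j<k$. Both terms of (3.1) are finite by induction, and their arguments differ by $R\sigma_{j+1}=\sigma_j$. By Theorem 2.3, a set of the larger width contains a set of the smaller width. So $q_j(v,t)\ge0$.

Since $T\tau_{j+1}<\sigma_j$, the width $a_{j+1}(2v,t)=2v\sigma_j+t\tau_{j+1}$ increases with $Tv+t$. By Theorem 2.5, the prices in tier $j$ are therefore nondecreasing in the coin number. Let $S(y)$ be the total price of its first $y$ coins, or $\infty$ if $y$ is out of range. Then $f_j(a_j(v,t))$ is the minimum of

$$H(y)=S(y)+f_{j+1}\big(a_j(v,t)-y\sigma_j\big),$$

and $H$ is convex, again by Theorem 2.5.

Put $y^*=Tv+t$. Since $R-T=2$,

$$a_j(v,t)-y^*\sigma_j=a_{j+1}(2v,t),\qquad a_j(v,t)-(y^*-1)\sigma_j=a_{j+1}(2v+1,t).$$

Also $S(y^*)-S(y^*-1)=q_j(v,t)$, so (3.1) gives $H(y^*)=H(y^*-1)<\infty$. A convex function with equal finite values at two consecutive points is minimized at both. Hence a cheapest set for either child extends to a cheapest set for $(j,v)$. Apply the induction hypothesis to the child whose subtree contains $(k,v^*)$. □

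For example, take $N=2$ and $R=4$. The bottom prices are $\langle\,10\ 20\ \cdots\ 70\,\rangle$, and the two coins of width 4 have prices $\langle\,140\ 180\,\rangle$. Width 5 costs 150 with either one or five bottom coins. Width 10 costs 350 with either two or six.

The proof shows that $f_j(a_j(v,t))=S(Tv+t)+f_{j+1}(a_{j+1}(2v,t))$. So all these values, and all the prices, can be computed with $O(RN)$ arithmetic operations.

### 3.2. A Matrix and a Vector break the Ties.

Let $M$ be a Boolean matrix with rows $1,\dots,T$ and columns $1,\dots,N-1$. Let $\mathbf u$ be a Boolean vector indexed by the columns. Add zero rows numbered $0$ and $R-1$. For $0\le v<N$ and $0\le t<R$ define

$$e(Rv+t)=\begin{cases}0&\text{if }v=0,\\ 3-2M_{tv}-2u_v&\text{if }v\ge1.\end{cases}$$

Let $C(M,\mathbf u)$ be the coin set of Section 3.1 with the price of bottom coin $y$ changed to $10y+e(y)-e(y-1)$. The other prices, and the meaning of $f_0$, are unchanged.

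**Theorem 3.2.** *For $1\le t\le T$,*

$$f_{C(M,\mathbf u)}(t\tau_0)=f_0(t\tau_0)-(M\mathbf u)_t .$$

*A cheapest set of this width contains bottom coin $R$ if and only if $(M\mathbf u)_t=1$. Only the prices of the bottom coins $R,2R,\dots,(N-1)R$ depend on $\mathbf u$.*

*Proof.* Since $-1\le e\le3$, the new bottom prices are positive and strictly increasing. The total price of the first $y$ of them has changed by $e(y)$. So the least price of a set with given width and exactly $y$ bottom coins has also changed by $e(y)$.

All other widths are multiples of $R$, and $\tau_0\equiv1\pmod R$. A set of width $t\tau_0=a_0(0,t)$ therefore has $Rv+t$ bottom coins for some $0\le v<N$. By Theorem 3.1, each of these $N$ possibilities had least price $f_0(t\tau_0)$ before the change. The new optimum is thus $f_0(t\tau_0)+\min_ve(Rv+t)$.

If $(M\mathbf u)_t=1$, this minimum is $-1$ and is attained only with $v\ge1$. Otherwise it is $0$ and is attained only at $v=0$. A cheapest set uses the first $Rv+t$ bottom coins, so it contains coin $R$ exactly when $v\ge1$.

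Finally, $\mathbf u$ cancels from $e(y)-e(y-1)$ unless $R$ divides $y$. □

There are fewer than $2RN$ coins, each of width at most $R^k$. A price in (3.1) is at most the total price of the tiers defined before it. Each new tier therefore multiplies the total price by at most $RN$. Hence $p(C(M,\mathbf u))\le6(RN)^{k+2}$ for all $M$ and $\mathbf u$.

### 3.3. Every Coin Problem is a Huffman Problem.

We now need a converse to Theorem 2.4 in which the target width can be changed with few updates.

Let $C$ be a coin set with $s(C)\ge2$ and $p(C)\le P$, and let $a$ be attainable. Let $D$ be the least integer with $2^{D-2}\ge s(C)$, and put $\Lambda=DP+1$. Since $0\le a\le s(C)$, there are bits $\beta_i$ with

$$2^{D-1}+1-2s(C)+a=\sum_{i=0}^{D-2}\beta_i2^i .$$

Form a source with one symbol of weight $4\Lambda s(c)+p(c)$ for each coin $c$. Add a **control symbol** of weight $3\Lambda2^{i+\beta_i}$ for each $0\le i\le D-2$.

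For $X\subseteq C$, let $\boldsymbol\ell^X$ be the following length sequence. Control symbol $i$ has length $D-i-\beta_i$. The symbol of coin $c$ has length $D-\mathrm{lev}(c)$ if $c\in X$, and length $D-\mathrm{lev}(c)-1$ otherwise.

**Theorem 3.3.** *The optimal length sequences for this source are exactly the $\boldsymbol\ell^X$ for which $X$ is a cheapest set of width $a$. Consequently*

$$\mu(\mathbf w)=\mathbf w\cdot\boldsymbol\ell^{\emptyset}+4\Lambda a+f_C(a).$$

*Proof.* We have $\sum_i2^{i+\beta_i}=2^D-2s(C)+a$. So $2^D$ times the Kraft sum of $\boldsymbol\ell^X$ equals $2^D+a-s(X)$. Call a length sequence **regular** if it is $\boldsymbol\ell^X$ with $s(X)=a$.

Write each weight as $\Lambda g+p$. Here $g=4s(c)$ and $p=p(c)$ for a coin symbol, while $g=3\cdot2^{i+\beta_i}$ and $p=0$ for a control symbol. For each symbol consider

$$\psi(\ell)=g\ell+4\cdot2^{D-\ell},\qquad \psi(\ell+1)-\psi(\ell)=g-2^{D-\ell+1}.$$

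These differences increase with $\ell$. For a coin on level $d$, their values at $\ell=D-d-2$, $D-d-1$, and $D-d$ are $-2^{d+2}$, $0$, and $2^{d+1}$. For a control symbol with $b=i+\beta_i$, their values at $\ell=D-b-1$ and $D-b$ are $-2^b$ and $2^b$. So $\psi$ is minimized exactly at the lengths that the symbol can have in some $\boldsymbol\ell^X$. Elsewhere it exceeds its minimum by at least 1.

Summing over the symbols gives

$$\sum g\ell=\sum\psi(\ell)-4\sum2^{D-\ell}.$$

All regular sequences give this expression the same value $Z$. Any other sequence that satisfies the Kraft inequality gives at least $Z+1$. Indeed, either some $\psi$ is not at its minimum, or the sequence is $\boldsymbol\ell^X$ with $s(X)>a$.

A regular sequence costs at most $\Lambda Z+DP<\Lambda(Z+1)$, so every optimal sequence is regular. The cost of a regular $\boldsymbol\ell^X$ is $\mathbf w\cdot\boldsymbol\ell^\emptyset+4\Lambda a+p(X)$. □

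### 3.4. The Lower Bound.

**Theorem 3.4.** *Assume the OMv conjecture. There is an absolute constant $c_0$ such that the following holds for all $0<\alpha\le1/2$ and $\varepsilon>0$. No data structure for dynamic Huffman coding with $W=2^{\lceil c_0\log^2n\rceil}$ has polynomial preprocessing time, amortized update time $O(n^{\alpha-\varepsilon})$, and amortized query time $O(n^{1-\alpha-\varepsilon})$.*

*This remains true if the alphabet is fixed, if each answer may be wrong with probability $1/3$, and if queries are replaced by length queries for one fixed symbol. For worst-case time bounds it also holds if the only updates are insertions, or if the only updates are weight increases.*

*Proof.* Apply Theorem 3.3 to $C(M,\mathbf u)$, with $P=6(RN)^{k+2}$ and $a=t\tau_0$. Then $D=O(\log N\log R)$. The source has $n=\Theta(RN)$ symbols and total weight $O(DP\,s(C))=2^{O(\log^2n)}$. This determines $c_0$.

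The numbers $D$ and $\Lambda$ depend on neither $\mathbf u$ nor $t$. So changing $\mathbf u$ takes at most $N-1$ weight changes, and changing $t$ takes at most $D-1$. By Theorems 3.2 and 3.3, one query then reveals $(M\mathbf u)_t$. For this we precompute the values $f_0(t\tau_0)$ and maintain $\mathbf w\cdot\boldsymbol\ell^\emptyset$, at constant cost per update. A length query also suffices: in every optimal code, the symbol of bottom coin $R$ has length $D-1+(M\mathbf u)_t$. Thus the whole product $M\mathbf u$ costs $O(N+RD)$ updates and $O(R)$ queries.

Suppose the data structure exists, with preprocessing time $O(n^\kappa)$ for some $\kappa\ge1$. We may assume $\varepsilon<\alpha$. Given an OMv instance of large dimension $m$, put $\nu=m^{1/(2\kappa)}$. Let $R$ and $N$ be the least powers of two that are at least $\nu^\alpha$ and $\nu^{1-\alpha}$, respectively. Then $R\le N$ and $n=\Theta(\nu)$.

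Pad the matrix with zeros and cut it into $O(m^2/\nu)$ submatrices of size $(R-2)\times(N-1)$. Build a data structure for each, in total time $\tilde O(m^{2.5})$. For each incoming vector, multiply every submatrix by the corresponding part of the vector and combine the results by Boolean addition. One such multiplication takes time

$$\tilde O\big(N\nu^{\alpha-\varepsilon}+R\nu^{1-\alpha-\varepsilon}\big)=\tilde O(\nu^{1-\varepsilon}).$$

The whole instance takes time $\tilde O(m^{2.5}+m^{3-\varepsilon/(2\kappa)})$, contrary to the conjecture. Simulating words of $O(\log^2m)$ bits costs only a polylogarithmic factor. Errors are handled by taking the majority of $O(\log m)$ independent copies, since the operations do not depend on earlier answers.

For insertions only, preprocess just the symbols whose weights never change. For each vector, insert the $N-1$ symbols that depend on it. For each row, insert the control symbols and query. After each row, and after each vector, undo the corresponding operations by restoring the memory cells they overwrote. With worst-case bounds, the time analysis is unchanged. For increases only, do the same, but keep the variable symbols at weight 1 until they are needed. □

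On these instances $2^{\sqrt{\log W}}$ is polynomial in $n$. So the conjecture excludes every general bound of the form $n^{1/2-\varepsilon}\,2^{o(\sqrt{\log W})}$. It also excludes time $O(2^{c\sqrt{\log W}})$ for any $c<1/(2\sqrt{c_0})$. This separates arbitrary changes from unit changes, which take time $O(\log W)$.

## 4. A Matching Algorithm.

Theorem 3.4 suggests dividing the coins into $\sqrt n$ blocks and rebuilding a block when it changes. The obstacle is that the target width can be shared among the blocks in very many ways. We show that if the blocks are intervals in the order of price per unit width, the best way to share it is a shortest path in a small network.

From now on all levels are less than $L$.

### 4.1. Principal Sets and Prefixes.

Order the coins by increasing **density** $p(c)/s(c)$. Break ties by putting lower levels first, and then by symbol. A **prefix** of $C$ is an initial segment in this order.

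Among the subsets of a given attainable width, consider those that minimize $\langle\,p(X)\ y_{L-1}\ \cdots\ y_0\,\rangle$ lexicographically, where $y_d$ counts the coins of $X$ on level $d$. Exactly one of them uses the first $y_d$ coins on every level $d$. We call it the **principal set** of that width.

**Theorem 4.1.** *Let $X$ be a principal set of $C$.*

1. *For every $B\subseteq C$, the set $X\cap B$ is a principal set of $B$.*
2. *If $G$ is a prefix of $C$, no nonempty sets $A\subseteq X\setminus G$ and $A'\subseteq G\setminus X$ have equal width.*

*Proof.* The vector being minimized is additive. So a better subset of $B$ of the same width could be substituted for $X\cap B$ to improve $X$. Also $X\cap B$ uses the first coins of $B$ on each level. This proves (1).

In (2), every coin of $A'$ precedes every coin of $A$. If their widths are equal, replacing $A$ by $A'$ lowers the price unless all these coins have the same density. In that case no level in $A'$ exceeds a level in $A$. No level occurs in both, since $X$ uses the first coins on each level. The replacement then lowers the vector lexicographically, a contradiction. □

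Fix a principal set $X$. For a prefix $G$ and $0\le d\le L$, let

$$\delta_d(G)=s(X[0,d))-s(G[0,d)).$$

Call $G$ **short** at $d$ if $\delta_d(G)\ge2^d$, **long** at $d$ if $\delta_d(G)\le-2^d$, and **close** at $d$ otherwise. Every prefix is close at $0$.

**Theorem 4.2.** *If $G$ is short at $d$, then $G[d-1,d+1)\subseteq X$. If $G$ is long at $d$, then $X[d-1,d+1)\subseteq G$. No prefix is short at one of two consecutive levels and long at the other.*

*Proof.* Suppose $G$ is short at $d$. Then $(X\setminus G)[0,d)$ has width at least $2^d$. By Theorem 2.3 it has subsets of widths exactly $2^{d-1}$ and $2^d$. By Theorem 4.1(2), $G\setminus X$ has no coin on level $d-1$ or $d$. For $d<L$ it follows that $\delta_{d+1}(G)\ge\delta_d(G)>0$, so $G$ is not long at $d+1$. The case where $G$ is long at $d$ is symmetric. □

### 4.2. Blocks Interact through Few Ports.

Divide $C$ into consecutive **blocks** $B_1,\dots,B_b$, some of which may be empty. Put $G_t=B_1\cup\dots\cup B_t$, with $G_0=\emptyset$. Fix a target width $a$.

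**Definition 4.3.** The **ports** of $G_t$ are the pair $(L,a)$ and the pairs $(d,x)$ with

$$0\le d<L,\qquad x\equiv a\pmod{2^d},\qquad |x-s(G_t[0,d))|<2^d .$$

The **port network** has the ports as vertices, with equal pairs identified. For each block $B_t$, and any two ports $(i,x)$ and $(j,x')$ with $i>j$ that each belong to $G_{t-1}$ or $G_t$, there is an arc from $(i,x)$ to $(j,x')$. If $i=j+1$, its length is $S_j((x-x')/2^j)$. Otherwise its length is

$$p\big(G_{t-1}[j,i)\big)+f_{B_t[j,i)}\big(x-x'-s(G_{t-1}[j,i))\big).\tag{4.1}$$

Each $G_t$ has at most two ports per level. The network is acyclic and has $O(bL^2)$ arcs.

**Theorem 4.4.** *The distance from $(L,a)$ to $(0,0)$ is $f_C(a)$. If $a$ is attainable, with principal set $X$, there is a shortest path on which every arc of type (4.1) evaluates $f_{B_t[j,i)}$ at $s(X\cap B_t[j,i))$.*

*Proof.* A finite arc length is the price of a subset of $C[j,i)$ of width $x-x'$. The arcs of a path use disjoint ranges of levels, so no path is shorter than $f_C(a)$.

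Now let $a$ be attainable, and put $x_d=s(X[0,d))$. Then $x_d\equiv a\pmod{2^d}$. Call $d$ **anchored** if $d=L$ or some $G_t$ is close at $d$. Call $B_t$ **active** at $d$ if $G_{t-1}$ is not long and $G_t$ is not short at $d$. Note that $\delta_d(G_t)$ is nonincreasing in $t$, that $G_0$ is never long, and that $G_b$ is never short. We make three observations.

(a) *For $d<L$, some block is active at both $d$ and $d+1$.* Take the least $t\ge1$ for which $G_t$ is short at neither level. Then either $t=1$ or $G_{t-1}$ is short at one of them. By Theorem 4.2, $G_{t-1}$ is long at neither.

(b) *If $d$ is not anchored, exactly one block $B_t$ is active at $d$. For it, $G_{t-1}$ is short and $G_t$ is long.* This follows from monotonicity in $t$.

(c) *If $d$ is anchored and $B_t$ is active at $d$, then $(d,x_d)$ is a port of $G_{t-1}$ or $G_t$.* This is clear for $d=L$. For $d<L$, one of these two prefixes must be close. Otherwise the first is short and the second is long, and by monotonicity none of $G_0,\dots,G_b$ is close.

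Let $j<i$ be consecutive anchored levels. By (a) and (b), a single block $B_t$ is active at all of $j,\dots,i$. By (c), it supplies an arc from $(i,x_i)$ to $(j,x_j)$. If $i=j+1$, this arc has length $p(X[j,i))$. Otherwise apply (b) and Theorem 4.2 at the levels $j+1,\dots,i-1$ to get

$$G_{t-1}[j,i)\subseteq X[j,i)\subseteq G_t[j,i).$$

The argument of $f$ in (4.1) is then $s(X\cap B_t[j,i))$. By Theorem 4.1(1), the arc again has length $p(X[j,i))$.

Both $0$ and $L$ are anchored, so these arcs form a path of length $p(X)$. □

### 4.3. Thresholds within a Block.

To evaluate (4.1) we need a static oracle for each block. An oracle for cheapest sets of a fixed coin set is given in [17, Theorem 5.4]. We derive the form we need from Theorem 2.5.

Let $B$ be a subset of the coins of Theorem 2.4. Put $\Omega=LW+1$, which exceeds their total price. For $j\le d$ define

$$F_{j,d}(a)=\min_{X\subseteq B[j,d)}\big(p(X)+\Omega\,|a-s(X)|\big).$$

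This equals $f_{B[j,d)}(a)$ when $a$ is attainable, and is at least $\Omega$ otherwise. Let the coins of $B$ on level $d$ have prices $p_1\le p_2\le\cdots$. Then $F_{j,j}(a)=\Omega|a|$, and

$$F_{j,d+1}(a)=\min_y\big(p_1+\dots+p_y+F_{j,d}(a-y2^d)\big).\tag{4.2}$$

In (4.2), $y$ is strictly better than $y-1$ exactly when

$$p_y<F_{j,d}\big(a-(y-1)2^d\big)-F_{j,d}\big(a-y2^d\big).$$

By Theorem 2.5 the right side is nondecreasing in $a$ and nonincreasing in $y$. It equals $-\Omega2^d$ for $a\le0$ and $\Omega2^d$ for $a\ge s(B)$. So the inequality holds exactly when $a\ge\theta_y$, for certain **thresholds** $\theta_1\le\theta_2\le\cdots$ in $[1,s(B)]$ that depend on $(B,j,d)$.

The least minimizer in (4.2) is the number of thresholds that are at most $a$. If $a$ is attainable, this is the number of level-$d$ coins in the principal set of $B[j,d+1)$ of width $a$. Since $s(B)\le n2^L$, binary search finds each threshold with $O(L)$ evaluations of $F_{j,d}$.

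### 4.4. The Trade-off.

**Theorem 4.5.** *For each integer $1\le r\le n$, dynamic Huffman coding has a deterministic data structure with worst-case update time $O(r\log^5W)$ and worst-case query time $O((n/r)\log^5W)$. A query also fixes an optimal code. Until the next update, any codeword of that code can be reported in time $O(\log W)$.*

*Proof.* Keep the symbols sorted by weight in a balanced tree with subtree sizes and sums. This gives ranks and the values $S_d(y)$ in time $O(L)$.

Keep the coins of Theorem 2.4 in density order, in blocks of between $r$ and $3r$ coins, or in one smaller block if there are fewer than $r$ coins. The blocks are held in a balanced tree. Each block $B$ stores the prefix sums of its prices on every level, and its thresholds for all $(B,j,d)$.

A value $F_{j,i}(a)$ is found by applying (4.2) on the levels $i-1,\dots,j$, with one binary search among the thresholds per level. This takes time $O(L^2)$. A block has $O(rL)$ thresholds. Computing them in order of increasing $d$ takes time $O(rL^4)$.

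An update inserts or deletes $O(L)$ coins. Each of these changes, together with any splitting or merging, affects $O(1)$ blocks, which we rebuild. The total time is $O(rL^5)$.

A query with fewer than two symbols returns 0. Otherwise it builds the port network for $a=(n'-1)2^L$. There are $O(nL/r)$ blocks, and one scan gives the widths and prices of all the sets $G_t[0,d)$. Each of the $O(nL^3/r)$ arc lengths takes time $O(L^2)$. By Theorems 2.4 and 4.4, the distance from $(L,a)$ to $(0,0)$ is $\mu(\mathbf w)$.

Tracing a shortest path gives the number $y_d$ of coins on each level of a cheapest set. We may take these coins from the $y_d$ lightest symbols. The symbol of rank $\rho$ then has length $|\{d:y_d\ge\rho\}|$. The canonical code for these lengths [15] gives consecutive codewords to symbols of equal length. So a codeword is determined by the symbol's rank and a table of $O(L)$ entries. □

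With $r=\lceil n^\alpha\rceil$ this matches Theorem 3.4. With $r=\lceil\sqrt n\rceil$ we can afford a query after every update, and then $\mu(\mathbf w)$ is available in constant time. So for the weights of Theorem 3.4, under the conjecture, the trade-off has a jump. Update time $\tilde O(\sqrt n)$ permits constant query time, while update time $O(n^{1/2-\varepsilon})$ forces query time $n^{1/2+\varepsilon-o(1)}$.

## 5. Polynomial Hardness requires Large Weights.

The construction of Section 3 uses $\Theta(\log n)$ tiers spaced $\Theta(\log n)$ levels apart. Applying Theorem 4.4 recursively shows that it cannot be compressed by much.

**Theorem 5.1.** *Dynamic Huffman coding has a deterministic data structure with worst-case update and query time $2^{O(\sqrt{\log W\log\log W})}$.*

*Proof.* Fix an integer $1\le h\le L$. Encode the density, level, and symbol of each coin as an integer key of $O(L)$ bits, so that the keys follow the order of Section 4.1. Store the keys in a binary trie, and identify a node with the set of coins below it.

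Each nonempty node records the number and total price of its coins on each level. Ranks, selection, and prefix sums within a node then take time polynomial in $L$. Call a node $B$ **sparse** on level $d$ if it has at most $2^{h+1}$ coins there. In that case it stores its thresholds for $(B,j,d)$, for every $j\le d$.

*Evaluation.* We compute $f_C(a)$ for $C=J[j,i)$, where $J$ is any node, using only thresholds on levels below $i$. The answer is immediate unless $C$ is nonempty and $0\le a\le s(C)$. Put $i^*=\max(j,i-h)$. Let $G$ be the longest prefix of $C$ of width at most $a$.

For each level $i^*\le d<i$, number the coins of $C$ on level $d$ in order, and let $g_d$ of them lie in $G$. **Mark** the coins numbered $g_d-2^h$ and $g_d+2^h$, if they exist. Partition $J$ into the marked leaves and the maximal nodes that contain no marked coin. These $O(hL)$ nodes divide $C$ into blocks.

Suppose $a$ is attainable, with principal set $X$. Then

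$$0\le s(X\setminus G)-s(G\setminus X)=a-s(G)<2^{i-1}.$$

By Theorems 2.3 and 4.1(2), the smaller of these two widths is less than $2^{i-1}$. So both are less than $2^i$. On a level $d\ge i^*$, the sets $X$ and $G$ therefore differ only at coins numbered strictly between $g_d-2^h$ and $g_d+2^h$. A node of the partition that contains such a coin has no marked coin, and so is sparse on level $d$. In other words, *$X$ agrees with $G$ on level $d$ in every node of the partition that is not sparse on that level.*

Now build the port network for this partition. An arc of type (4.1) needs a value $f_{B[j',i')}(a')$, where $B$ is a node of the partition and the range of levels has been intersected with $[j,i)$. We substitute the result of the following procedure.

For $d=i'-1$ down to $\max(j',i^*)$, take the first $y$ coins of $B$ on level $d$ and subtract their width from $a'$. If $B$ is sparse on level $d$, let $y$ be the number of thresholds for $(B,j',d)$ that are at most the current $a'$. Otherwise let $y$ be the number of level-$d$ coins in $B\cap G$. Finally, evaluate $f_{B[j',\min(i',i^*))}$ recursively at the remaining width, and add the prices of the coins taken.

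The result is either $\infty$ or the price of a set of the required width. So it never underestimates the true value. It is exact if initially $a'=s(X\cap B[j',i'))$, because every choice then agrees with $X$. On sparse levels this follows from Theorem 4.1(1) and Section 4.3, and on the others from the agreement of $X$ with $G$. By Theorem 4.4, the distance in the network is still $f_C(a)$.

An evaluation makes $O(hL^3)$ recursive calls and otherwise takes time polynomial in $L$. Each call has an empty range of levels or an upper limit of at most $i-h$. The total time is therefore $L^{O(L/h)}$. A query is one evaluation at the root.

*Updates.* Inserting or deleting a coin changes the $O(L)$ nodes on one path of the trie. Correct their counts and sums. Then recompute the thresholds of these nodes, one level at a time from the lowest, wherever they are sparse. There are $O(2^hL^3)$ such thresholds.

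A threshold for $(B,j,d)$ needs $O(L)$ values $F_{j,d}(a)$. Since $\Omega$ exceeds the total price, a minimizer in the definition of $F_{j,d}(a)$ has the nearest attainable width below or above $a$. So two evaluations of $f_{B[j,d)}$ suffice. These use only thresholds that are already correct.

The largest attainable width not exceeding $a$ is found greedily, by taking as many coins as fit on each level from the top down. To see this, suppose a best set omits a top-level coin that would fit beside its other top-level coins. Its lower coins together are at least as wide as that coin, or the set could be improved. By Theorem 2.3, some of them can be traded for it. The nearest attainable width above $a$ is found by complementation.

An update of a symbol changes $O(L)$ coins, and so takes time $2^hL^{O(L/h)}$. Choose $h=\lceil\sqrt{L\log L}\,\rceil$. □

Together with the remark after Theorem 3.4, this shows that under the OMv conjecture the best bound in terms of $W$ alone is $2^{(\log W)^{1/2+o(1)}}$.

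## 6. Other Applications and Open Questions.

### 6.1. Length Limits and Approximation.

Restricting Theorem 2.4 to the top $\lambda$ levels gives the best code whose codewords have at most $\lambda$ bits [11]. The blocks of Theorem 4.5 already store thresholds for every range of levels. So each query may specify its own length limit, at no extra cost.

The lower bound also limits approximation. On the hard instances $\mu(\mathbf w)$ is an integer less than $nW$, so an estimate with relative error $\eta=1/(2nW)$ determines it. Under the OMv conjecture, no data structure can maintain such estimates for every $\eta$ in time $n^{1/2-\varepsilon}\log^{O(1)}(W/\eta)$ per operation after polynomial preprocessing.

### 6.2. What Remains Open.

The bounds in terms of $W$ differ by a factor $O(\sqrt{\log\log W})$ in the exponent. Our hard instances have $W=n^{\Theta(\log n)}$, so they do not exclude polylogarithmic time when the weights are promised to be polynomial in the actual alphabet size. At the other extreme, when $\log W$ is a large power of $n$ and arithmetic has unit cost, our algorithms do not improve on [17]. Finally, for insertions alone or increases alone, our lower bound covers worst-case time but not amortized time.
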